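# Learning to Simulate and Control under Unidentified Exogenous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many decision problems are driven by a process that the agent can neither influence nor hope to model, such as prices, traffic or weather. Guarantees that avoid modeling this process typically assume either that it is irrelevant to the task or that the learner is told which variables are exogenous. We remove both assumptions. The learner has a class $\Theta$ of *partial models*. Each one says how to read an exogenous input off the observations and how the rest of the system responds to it. The law of the input sequence is arbitrary, and the controlled part may be stochastic and partially observed. We give an algorithm that uses
$$O\Big(\frac{H^2rAB^2\log(|\Theta|/\delta)+\log|\mathcal Q|}{\epsilon^2}\Big)$$
episodes and returns a simulator that evaluates every policy–reward pair in a given class $\mathcal Q$ to accuracy $\epsilon$. Here $H$ is the horizon, $A$ is the number of actions, and $r$ and $B$ measure the rank and observability of the system *once its inputs are fixed*. This yields agnostic, reward-free reinforcement learning without resets or reachability assumptions, even when the exogenous variables cannot be identified from any feasible number of episodes. For fully observed systems the bound is optimal up to a factor $H$ and logarithms.

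## 1 Introduction

An agent usually controls a small part of what it observes. A scheduler controls its queues but not the arriving jobs, and a robot controls its arm but not the people around it. The uncontrolled part may be high-dimensional and have long memory, so one would like the cost of learning to depend only on the controlled part.

Two lines of work achieve this under different assumptions. Efroni et al. (2022a) consider states with $d$ factors, of which an unknown set of $k$ is controllable, and obtain sample complexity logarithmic in $d$. Their exogenous factors affect neither the reward nor the controllable dynamics, and their algorithm works by learning to ignore them. Work on input-driven problems (Mao et al., 2019; Sinclair et al., 2023) lets the exogenous process matter, but tells the learner which variables are inputs and usually how the system responds to them. A new policy can then be evaluated by *replaying* recorded inputs.

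The problem that combines the two difficulties was posed by Dietterich et al. (2018), and it arises in practice in trace-driven simulation (Alomar et al., 2023). To our knowledge, no published guarantee handles exploration in this problem without paying for the complexity of the exogenous process.

> *Can an agent learn efficiently when an arbitrary exogenous process drives its dynamics and rewards, and it knows neither what is exogenous nor how the system responds?*

**Our contributions.** We show that it can. Our algorithm, SPLICE, pays for the complexity of the system conditional on its inputs and for the logarithm of the number of candidate descriptions. It never predicts the inputs. The guarantee covers history-dependent policies, trajectory-level rewards and hidden controllable state. We also show that none of our three structural conditions can be dropped.

## 2 Overview of Results

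An episode has $H$ steps. At step $h$ the learner takes $a_h\in\mathcal A$, where $|\mathcal A|=A$, and observes $x_h\in\mathcal X$. All sets are finite, but their sizes enter our bounds only where stated. The *past* and *future* at step $h$ are
$$\tau_h=(a_1,x_1,\dots,a_h,x_h),\qquad \omega_h=(a_{h+1},x_{h+1},\dots,a_H,x_H).$$
A policy $\pi$ assigns an action distribution to every sequence of actions and observations. A *query* is a pair $f=(\pi,R)$ with $R:(\mathcal A\times\mathcal X)^H\to[0,1]$, and its value is $J(f)=\mathbb E^\pi[R(\tau_H)]$. Unknown rewards are treated as part of the observation.

### 2.1 The Partial Model Setting

**Definition 1 (Partial model).** A partial model $\theta$ consists of an input set $\Xi$, a latent set $\mathcal S$ with initial state $s_0$, kernels $T_h(x,s'\mid s,a,\xi)$, and decoders $\psi_h:\mathcal X\to\Xi$. Inputs are *recoverable*: $T_h(x,s'\mid s,a,\xi)>0$ implies $\psi_h(x)=\xi$.

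The environment is a partial model $\theta^\star$ together with an arbitrary unknown distribution $\nu$ on $\Xi^H$. Each episode draws $\xi=\xi_{1:H}\sim\nu$ independently, and then $(x_h,s_h)\sim T^\star_h(\cdot\mid s_{h-1},a_h,\xi_h)$. The learner sees only actions and observations, and knows a finite class $\Theta\ni\theta^\star$. Different candidates may have unrelated inputs and latent states. We write $\psi^\theta(\cdot)$ for the inputs that $\theta$ decodes from a past or a future.

For a query $f$, an arbitrary sequence $\bar\tau$ and inputs $\zeta$, the value in model $\theta$ is defined by $V_H(\bar\tau,s)=R(\bar\tau)$ and
$$V_{h-1}(\bar\tau,s;\zeta_{h:H})=\sum_{a,x,s'}\pi(a\mid\bar\tau)\,T_h(x,s'\mid s,a,\zeta_h)\,V_h(\bar\tau ax,s';\zeta_{h+1:H}).\tag{1}$$

**Definition 2 (Replay).** The replay of an episode $\tau_H$ through $\theta$ is $\mathrm{Sim}^\theta(f;\tau_H)=V_0(\varnothing,s_0;\psi^\theta(\tau_H))$. The *simulated value* $J^\theta(f)$ is its expectation over a real episode played with uniformly random actions.

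The true model satisfies $J^{\theta^\star}=J$ for every $\nu$. Our goal is to find a model that does nearly as well.

### 2.2 Challenges of RL with Unidentified Inputs

**(C1) The inputs cannot be identified.** Deciding which of two candidates is correct can take arbitrarily many episodes, even when one is badly wrong (Proposition 2).

**(C2) The inputs cannot be ignored.** Good policies read them. The restriction lemma of Efroni et al. (2022a), which says that nothing is lost by discarding exogenous factors, is false here. The state and the inputs are correlated even under uniform actions.

**(C3) Errors need not be local.** Let $z_h=F(z_{h-1},a_h)+\xi_h \bmod S$, with $F$ unknown and $\xi$ uniform subject to $\sum_h\xi_h=0$. The first $H-1$ observations are pure noise for every $F$ and every policy, yet the last is determined by the past and the final action.

**Failure of existing algorithms.** Likelihood methods need a model class containing $\nu$, and the observed process can have rank exponential in $H$. The Bellman rank already grows with the number of exogenous factors when they are irrelevant (Efroni et al., 2022a). Trying out each candidate's preferred policy costs $|\Theta|$ episodes, whereas we aim for $\log|\Theta|$.

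### 2.3 Main Result

We impose two conditions familiar from partially observed RL, but only *conditionally on the inputs*.

Call $\tau_h$ *possible* for $\theta$ if it has positive probability in $\theta$ under uniform actions and inputs $\psi^\theta(\tau_h)$. The posterior of $s_h$ given such a past depends neither on the policy nor on later inputs. The *predictive vector* $b^\theta(\tau_h)$ lists the probabilities $\mathbb P^{\theta,\mathrm{unif}}(\omega_h\mid\tau_h,\zeta_{h+1:H})$ for all futures $\omega_h$ and all later inputs $\zeta_{h+1:H}$.

**Assumption 1 (Conditional rank).** For all $\theta\in\Theta$, $h$ and $\zeta_{1:h}$, the predictive vectors of the possible pasts with inputs $\zeta_{1:h}$ span a space of dimension at most $r$.

**Assumption 2 (Conditional observability).** There is $B\ge1$ with the following property. For all $\theta\in\Theta$, queries $f$, steps $1\le h<H$, sequences $\bar\tau$ of length $h$ and inputs $\zeta_{h+1:H}$, some function $g$ with $|g|\le B$ satisfies
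$$\mathbb E^{\theta,\mathrm{unif}}[g(\omega_h)\mid s_h=s,\zeta_{h+1:H}]=V_h(\bar\tau,s;\zeta_{h+1:H})\quad\text{for all }s\in\mathcal S.$$

Neither assumption involves $\nu$. Appendix C verifies the following examples.

| System | $r$ | $B$ |
|---|---|---|
| An unknown set of $k$ controllable factors in $[S]^d$, whose dynamics may read all $d$ factors | $S^k$ | $1$ |
| $z_h=F(z_{h-1},a_h)+\xi_h \bmod S$, with $F$ unknown | $S$ | $1$ |
| An $\alpha$-revealing POMDP with $S$ hidden states, whose transitions and emissions depend on the inputs | $S$ | $A/\alpha$ |

**Theorem 2 (informal).** *For any policy class $\Pi$ and reward class $\mathcal R$, $O\big((H^2rAB^2\log|\Theta|+\log|\Pi||\mathcal R|)/\epsilon^2\big)$ episodes suffice to find, for every reward in $\mathcal R$, a policy within $\epsilon$ of the best in $\Pi$.*

### 2.4 Our Approach: Splicing Simulated Pasts onto Real Futures

The simulation error of any model is a sum of $H$ residuals, each a function of a past and a future. The true model's residuals have mean zero even when a real future is attached to a *fictitious* past. The true model can also measure any other model's error: it simulates pasts, attaches real futures to them, and reweights.

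We let one candidate supply the residuals and a second supply the pasts and weights. The resulting statistic behaves correctly as soon as either candidate is true. Two multiplicative-weights learners over $\Theta$ then play a game with this statistic as the payoff. The game determines how to explore and produces the simulator.

### 2.5 Organization

Section 3 develops SPLICE and states its simulation guarantee. Section 4 gives the consequences for RL and the lower bounds. Sections 5 and 6 discuss related work and open problems. The remaining proofs are in the appendix.

### 2.6 Preliminaries

Fix a finite query class $\mathcal Q$ and write $\|u\|=\max_{f\in\mathcal Q}|u(f)|$. By at most doubling $\mathcal Q$, we assume it is closed under $(\pi,R)\mapsto(\pi,1-R)$. This operation replaces every true or replayed value $v$ by $1-v$.

## 3 Learning a Simulator: SPLICE

We develop the two ingredients of the estimator before giving the algorithm.

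### 3.1 Warm-Up I: The Error of a Wrong Model

Fix $\theta$ and $f=(\pi,R)$. For $1\le h<H$, let $Y_h(\bar\tau;\omega_h)=g(\omega_h)$, where $g$ is a fixed choice of the function in Assumption 2 for $\bar\tau$ and the inputs $\psi^\theta(\omega_h)$. At the two ends, put $Y_0(\varnothing;\omega_0)=\mathrm{Sim}^\theta(f;\omega_0)$ and $Y_H(\bar\tau;\varnothing)=R(\bar\tau)$. For any sequence $\bar\tau$ of length $h-1$, define the *residual*
$$D^{\theta,f}_h(\bar\tau;\omega_{h-1})=A\,\pi(a_h\mid\bar\tau)\,Y_h(\bar\tau a_hx_h;\omega_h)-Y_{h-1}(\bar\tau;\omega_{h-1}).$$
It is computable from $\theta$ and satisfies $|D_h^{\theta,f}|\le2AB$.

Now fix the true inputs $\xi$, and suppose the real episode has past $\tau$ and continues with uniform actions. Write
$$e_h(\bar\tau,\tau)=\mathbb E^{\mathrm{unif}}\big[D^{\theta,f}_h(\bar\tau;\omega_{h-1})\mid\tau_{h-1}=\tau,\ \xi\big].$$

**Lemma 1 (Splicing).**

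1. For fixed $\xi$ and $\bar\tau$, $e_h(\bar\tau,\tau)$ is linear in $b^{\theta^\star}(\tau)$, and $|e_h|\le2B$. The corresponding conditional second moment of $D_h^{\theta,f}$ is at most $4AB^2$.
2. If $\theta=\theta^\star$, then $e_h(\bar\tau,\tau)=0$ for all $\bar\tau$ and $\tau$.
3. For every $\theta$, we have $J(f)-J^\theta(f)=\sum_{h=1}^H\mathbb E^\pi[e_h(\tau_{h-1},\tau_{h-1})]$, where the expectation includes $\xi\sim\nu$.

**Proof.** The conditional law of $\omega_{h-1}$ is the block of $b^{\theta^\star}(\tau)$ indexed by $\xi_{h:H}$, which gives linearity. For uniform $a_h$, the weight $A\pi(a_h\mid\bar\tau)$ has mean $1$ and second moment at most $A$. Since $|Y|\le B$, we get $|e_h|\le 2B$ and a second moment of at most $2B^2(A+1)\le4AB^2$.

If $\theta=\theta^\star$, the decoded inputs are the true ones. So $Y_h(\bar\tau;\omega_h)$ has mean $V_h(\bar\tau,s;\xi_{h+1:H})$ given $\xi$, the real past and $s_h=s$. This is Assumption 2 for $1\le h<H$, and it holds by definition at both ends. Conditional on $s_{h-1}$, the mean residual is therefore the difference of the two sides of (1), which is zero.

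For the last claim, let $y_h(\tau)=\mathbb E^{\mathrm{unif}}[Y_h(\tau;\omega_h)\mid\tau_h=\tau,\xi]$. The weight $A\pi$ converts the uniform action into an action of $\pi$, so
$$e_h(\tau,\tau)=\mathbb E^\pi[y_h(\tau_h)\mid\tau_{h-1}=\tau,\xi]-y_{h-1}(\tau).$$
The expectations under $\pi$ telescope. Finally, $y_H=R$ and $\mathbb E_\xi[y_0]=J^\theta(f)$. ∎

### 3.2 Warm-Up II: Borrowing Futures from Other Episodes

Lemma 1(3) asks for futures that follow the pasts of $\pi$, but we cannot run every candidate's policy. By linearity, we can instead reweight futures that follow other pasts. The next lemma provides weights that are bounded and have small variance, with no reachability assumption.

**Lemma 2 (Reweighting).** Let $\mu$ be a distribution with finite support $\Omega$, let the vectors $(b(u))_{u\in\Omega}$ span a space of dimension at most $r$, and let $\gamma>0$. There are $K:\Omega^2\to\mathbb R$ and $\kappa:\Omega\to[0,1]$ such that
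$$\mathbb E_{v\sim\mu}[K(u,v)\,b(v)]=\kappa(u)\,b(u)\quad\text{for all }u\in\Omega,$$
$$|K|\le1/\gamma,\qquad\mathbb E_{u,v\sim\mu}[K(u,v)^2]\le r,\qquad\mathbb E_{u\sim\mu}[1-\kappa(u)]\le\gamma r,$$
where $u$ and $v$ are drawn independently.

We apply the lemma to the law of the past *given the inputs of the current episode*. These inputs may never recur, so this law cannot be estimated from data. The true partial model can compute it.

### 3.3 SPLICE: Overview and Main Result

The algorithm maintains a distribution $q_t$ over *simulators* and a distribution $p_t$ over *challengers*, both on $\Theta$. Each challenger names the query on which it disagrees most with the current mixture of simulators.

**Algorithm 1 (SPLICE).** Set $\epsilon_0=\epsilon/10$, $\gamma=\epsilon_0/(8HrB)$, $\eta=\gamma/(12HAB)$, and
$$n=\Big\lceil\frac{\log(4|\Theta||\mathcal Q|/\delta)}{2\epsilon_0^2}\Big\rceil,\qquad N=\Big\lceil\frac{192H^2rAB^2\log(4|\Theta|/\delta)}{\epsilon_0^2}\Big\rceil.$$

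*Phase I: Recording.* Play $n$ episodes with uniform actions. Let $\widehat J^\theta(f)$ be the average of $\mathrm{Sim}^\theta(f;\cdot)$ over them, and write $\widehat J^q=\sum_\theta q(\theta)\widehat J^\theta$.

*Phase II: Challenging.* Let $p_1$ and $q_1$ be uniform. For $t=1,\dots,N$:

1. For each $\theta$, choose $f_\theta=(\pi_\theta,R_\theta)\in\mathcal Q$ maximizing $\widehat J^\theta(f)-\widehat J^{q_t}(f)$.
2. Draw $\theta_t\sim p_t$, and draw $h$ uniformly from $\{1,\dots,H\}$. Follow $\pi_{\theta_t}$ for $h-1$ steps and act uniformly afterwards. Observe $(\tau_{h-1},\omega_{h-1})$.
3. For each pair $(\theta,\theta')$, let $P_{\theta',\theta}$ be the law of the first $h-1$ steps when $\pi_\theta$ runs in model $\theta'$ on inputs $\psi^{\theta'}(\tau_{h-1})$. Obtain $K_{\theta'}$ by applying Lemma 2, with a fixed selection rule, to $\mu=\sum_\theta p_t(\theta)P_{\theta',\theta}$ and $b^{\theta'}$. Extend it by zero outside the support of $\mu$.
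4. Compute
$$Z_t(\theta,\theta')=H\,\mathbb E_{\bar\tau\sim P_{\theta',\theta}}\big[K_{\theta'}(\bar\tau,\tau_{h-1})\,D_h^{\theta,f_\theta}(\bar\tau;\omega_{h-1})\big],$$
$$G_t(\theta,\theta')=\widehat J^\theta(f_\theta)+Z_t(\theta,\theta')-\widehat J^{\theta'}(f_\theta).$$
5. Let $g_t(\theta)=\sum_{\theta'}q_t(\theta')G_t(\theta,\theta')$ and $\ell_t(\theta')=\sum_\theta p_t(\theta)\big(G_t(\theta,\theta')+2\eta G_t(\theta,\theta')^2\big)$. Update
$$p_{t+1}(\theta)\propto\frac{p_t(\theta)}{1-\eta g_t(\theta)},\qquad q_{t+1}(\theta')\propto q_t(\theta')\big(1-\eta\ell_t(\theta')\big).\tag{2}$$

*Output.* With $\bar q=\frac1N\sum_tq_t$, return $\widehat\theta\in\arg\min_\theta\|\widehat J^\theta-\widehat J^{\bar q}\|$.

When the challenger is true, the correction $Z_t$ has mean zero, so the challenger collects the simulator's full error. When the simulator is true, the correction approximately cancels the challenger's error, so the challengers collect almost nothing. Each learner performs nearly as well as $\theta^\star$, which forces the simulator's error to be small.

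**Theorem 1 (Sample complexity of SPLICE).** *Suppose $\theta^\star\in\Theta$ and Assumptions 1 and 2 hold. Let $\epsilon,\delta\in(0,1/2)$. For every input law $\nu$, with probability at least $1-\delta$,*
$$\|\widehat J^{\widehat\theta}-J\|\le\epsilon\quad\text{and}\quad\|J^{\widehat\theta}-J\|\le\epsilon.$$
*The algorithm uses $O\big((H^2rAB^2\log(|\Theta|/\delta)+\log|\mathcal Q|)/\epsilon^2\big)$ episodes.*

The proof is in Appendix B. The term $\log|\mathcal Q|/\epsilon^2$ is the usual cost of replay when $\theta^\star$ is known. The additional cost of not knowing $\theta^\star$ is independent of $\mathcal Q$.

## 4 Main Result: Sample-Efficient RL under Unidentified Exogenous Inputs

**Theorem 2 (Agnostic, reward-free RL).** *Let $\Pi$ and $\mathcal R$ be any finite classes of policies and rewards. Under the conditions of Theorem 1, after*
$$O\Big(\frac{H^2rAB^2\log(|\Theta|/\delta)+\log(|\Pi||\mathcal R|)}{\epsilon^2}\Big)$$
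*episodes one can output policies $\widehat\pi_R\in\Pi$ such that, with probability at least $1-\delta$,*
$$J(\widehat\pi_R,R)\ge\max_{\pi\in\Pi}J(\pi,R)-\epsilon\quad\text{for all }R\in\mathcal R.$$

**Proof.** Apply Theorem 1 to $\Pi\times\mathcal R$ with accuracy $\epsilon/2$, and let $\widehat\pi_R$ maximize $\widehat J^{\widehat\theta}(\pi,R)$. ∎

The class $\Pi$ need not contain an optimal policy. For factored states, the theorem takes the following form.

**Corollary 1 (Relevant exogenous factors).** *Let the state be $z\in[S]^d$. Suppose the factors outside an unknown set $I$, with $|I|\le k$, follow an arbitrary exogenous process. Suppose the next value of $z[I]$ and the reward in $[0,1]$ are drawn from an unknown kernel that reads the action, $z[I]$, and an unknown set of at most $j$ exogenous factors. The initial law of $z[I]$ may read the same exogenous factors. Then a policy whose expected total reward is within $\epsilon$ of the best in $\Pi$ can be found with high probability from*
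$$\widetilde O\Big(\frac{H^4S^kA\big((k+j)\log d+S^{2k+j}A\big)+H^2\log|\Pi|}{\epsilon^2}\Big)$$
*episodes. Here $\widetilde O$ hides factors polylogarithmic in the displayed expression and in $1/\delta$.*

The ExoMDP of Efroni et al. (2022a) is the case $j=0$, with $\Pi$ the deterministic Markov policies that read at most $k$ factors. No reachability parameter appears, although we do not guarantee, as they do, that the returned policy ignores exogenous factors. For $j\ge1$, a good policy may need all $d$ factors and their history in order to forecast the inputs. Similarly, the system in (C3) has $|\Theta|=S^{SA}$, so it is learnable from $\widetilde O\big((H^2S^2A^2+\log|\Pi|)/\epsilon^2\big)$ episodes under any noise process.

**Remark 1 (Tightness).** Consider tabular MDPs with step-dependent transitions, total reward in $[0,1]$, $H\gtrsim\log S$, and small $\epsilon,\delta$. Domingues et al. (2021) show that finding an $\epsilon$-optimal policy requires $\Omega(HSA\log(1/\delta)/\epsilon^2)$ episodes, using a family of $O(HSA)$ MDPs. These are partial models with a constant input, $r\le S$ and $B=1$. So for $B=1$, Theorem 2 is optimal up to a factor $H$ and logarithms.

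**Remark 2 (Computation).** SPLICE enumerates pairs of models and sums over simulated pasts. The guarantee is statistical.

Neither Assumption 1 nor Assumption 2 can be dropped, by the standard combination lock (Krishnamurthy et al., 2016). The lock has $\log|\Theta|=O(H)$ and requires $\Omega(2^H)$ episodes. It has $r\le2$ if its state is hidden, and $B=1$ if each observation lists the actions taken so far. The next two results show that recoverability is also needed, and that some restriction on the queries is unavoidable.

**Proposition 1.** *Without recoverability, there is a known kernel with two observed states and two actions, and a set of $2^H$ queries, for which estimating all values to accuracy $1/3$ with probability $1/2$ requires at least $2^{H-1}-1$ episodes for some $\nu$.*

**Proposition 2.** *For every $m$ there is a class with $|\Theta|=H=A=2$ and $r=B=1$ with the following property. For any algorithm using $N$ episodes, there is an environment in which it returns $\theta^\star$ with probability at most $1/2+N^2/2^m$, and in which the other model has simulation error $1/2$ on some query.*

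## 5 Related Work

**Irrelevant exogenous information.** Our starting point is Efroni et al. (2022a). For the richer Exogenous Block MDP, polynomial guarantees are known with nearly deterministic dynamics (Efroni et al., 2022b) or with resets (Mhammedi et al., 2024). Those results need only a class of decoders for the endogenous state. Ours applies to stochastic dynamics without resets, but needs candidates for the emission and for the exogenous decoder. It does not settle the decoder-only problem.

**Relevant exogenous information.** Replay with a known response to the inputs goes back at least to Ng and Jordan (2000). Sinclair et al. (2023), Wan et al. (2024), Liang et al. (2026) and Maran et al. (2026) give guarantees when that response is known. Pla et al. (2026) allow unknown endogenous dynamics, with the exogenous context identified for the learner. Dietterich et al. (2018) and Trimponias and Dietterich (2023) search for the exogenous variables using conditional independence criteria, without an end-to-end exploration guarantee.

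**Counterfactual simulation.** Buesing et al. (2019) show that counterfactual evaluation is unbiased under a correct causal model. CausalSim (Alomar et al., 2023) is closest to our goal. It learns latent inputs from randomized trials by requiring their distribution to be invariant across policies. Our residuals test a related invariance, and SPLICE chooses which experiments to run.

**Partial observability and off-policy evaluation.** Our assumptions are conditional versions of those used for revealing POMDPs and predictive state representations (Liu et al., 2022; Chen et al., 2023), where the whole process must be modeled and have low rank. The functions $Y_h$ are future-dependent value functions in the sense of Uehara et al. (2023), and weights that match predictive states appear in Zhang and Jiang (2024). The estimator has the doubly robust form of Jiang and Li (2016). Jiang and Huang (2020) play weights against value functions, and Amortila et al. (2024) use truncated weights for exploration. The new step here is to attach simulated pasts to real futures. This lets the two sides disagree about what the state and the inputs are, while neither models the input process.

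## 6 Conclusion

An arbitrary exogenous process need not be ignored, predicted or identified. A small class of hypotheses about how it enters the system is enough for efficient simulation and control. Several questions remain.

- *Horizon.* Is the extra factor $H$ in Remark 1 necessary?
- *Regret.* SPLICE ends its episodes with uniform actions. Is $\sqrt T$ regret possible for fully observed systems and history-dependent policies, with logarithmic dependence on $|\Theta|$?
- *Computation.* Can the game be implemented with standard optimization oracles?
- *Hidden inputs.* Which weaker forms of recoverability escape Proposition 1?

## Appendix A. Supporting Lemmas

### A.1 Proof of Lemma 2

We use a regularized scatter estimator of the type studied by Maronna (1976). Work in coordinates on the span of the $b(u)$. For $\lambda>0$, minimize
$$\gamma^{-1}\,\mathbb E_\mu\log(1+\gamma b^\top Mb)+\lambda\operatorname{tr}M-\log\det M$$
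over positive definite $M$. The first term is continuous and nonnegative, and the remainder has compact sublevel sets, so a minimizer exists. At the minimizer, put
$$t(u)=b(u)^\top Mb(u),\qquad\kappa(u)=\frac1{1+\gamma t(u)},\qquad\Sigma=\mathbb E_\mu[\kappa\,bb^\top].$$
Stationarity gives $M^{-1}=\Sigma+\lambda I$. Hence the eigenvalues of $M\Sigma$ lie in $[0,1]$, and $M\preceq I/\lambda$. Define
$$K(u,v)=\kappa(u)\kappa(v)\,b(u)^\top Mb(v).$$
Since $\kappa\sqrt t\le1/(2\sqrt\gamma)$, Cauchy–Schwarz gives $|K|\le1/\gamma$. Using $\kappa^2\le\kappa$ and $1-\kappa=\gamma\kappa t$,
$$\mathbb E[K^2]\le\operatorname{tr}(M\Sigma M\Sigma)\le r,\qquad\mathbb E[1-\kappa]=\gamma\operatorname{tr}(M\Sigma)\le\gamma r.$$
Moreover,
$$\mathbb E_v[K(u,v)b(v)]=\kappa(u)\Sigma Mb(u)=\kappa(u)b(u)-\lambda\kappa(u)Mb(u).$$
The last term has Euclidean norm at most $\sqrt\lambda\,\kappa(u)\sqrt{t(u)}\le\sqrt{\lambda/(4\gamma)}$. The pairs $(K,\kappa)$ lie in a compact set that does not depend on $\lambda$. Any limit point as $\lambda\to0$ has all the required properties. ∎

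### A.2 The Game

The updates (2) are variants of the Prod algorithm (Cesa-Bianchi et al., 2007). Let $\mathbb E_t$ denote expectation given everything before round $t$.

**Lemma 3.** Run (2) from uniform distributions on random matrices with $\eta|G_t|\le1/4$. Put $\Delta_t=\mathbb E_t[g_t(\theta^\star)]$, and suppose that in every round
$$\mathbb E_t\sum_\theta p_t(\theta)G_t(\theta,\theta^\star)\le\beta,\qquad\mathbb E_t\sum_\theta p_t(\theta)G_t(\theta,\theta^\star)^2\le\sigma^2.$$
Then, with probability at least $1-\delta'$,
$$\frac1N\sum_{t=1}^N\Delta_t\le\beta+7\eta\sigma^2+\frac{2\log(2|\Theta|/\delta')}{\eta N}.$$

**Proof.** We have $\eta|g_t|\le1/4$ and $\eta|\ell_t|\le3/8$, so all weights stay positive. We use $(1-y)^{-1}\le1+y+2y^2$ for $|y|\le1/2$.

Let $c_t=\sum_{\theta'}q_t(\theta')\ell_t(\theta')$. By Jensen's inequality, $g_t(\theta)^2\le\sum_{\theta'}q_t(\theta')G_t(\theta,\theta')^2$. So the normalizer of the update for $p$ is at most $1+\eta c_t$. The normalizer for $q$ equals $1-\eta c_t$, and the product of the two is at most $1$. Since $p_{N+1}(\theta^\star)q_{N+1}(\theta^\star)\le1$,
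$$\prod_t\big(1-\eta g_t(\theta^\star)\big)^{-1}\le|\Theta|^2\prod_t\big(1-\eta\ell_t(\theta^\star)\big)^{-1}.\tag{3}$$

For the left side, $\mathbb E_t[1-\eta g_t(\theta^\star)]\le e^{-\eta\Delta_t}$. Thus $\prod_t(1-\eta g_t(\theta^\star))e^{\eta\Delta_t}$ is nonnegative with mean at most $1$. By Markov's inequality, the left side of (3) is at least $(\delta'/2)\exp(\eta\sum_t\Delta_t)$ with probability at least $1-\delta'/2$.

For the right side, $|G+2\eta G^2|\le\frac32|G|$ implies $\ell_t(\theta^\star)^2\le\frac94\sum_\theta p_t(\theta)G_t(\theta,\theta^\star)^2$. Therefore
$$\mathbb E_t\big[(1-\eta\ell_t(\theta^\star))^{-1}\big]\le1+\eta\beta+2\eta^2\sigma^2+\tfrac92\eta^2\sigma^2\le e^{\eta\beta+7\eta^2\sigma^2}.$$
By Markov's inequality, the right side of (3) is at most $(2|\Theta|^2/\delta')\exp(N\eta\beta+7N\eta^2\sigma^2)$ with probability at least $1-\delta'/2$. Combine the two bounds and take logarithms. ∎

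The lemma requires a variance bound only for the true simulator. A wrong simulator is charged for its own variance through $\ell_t$.

## Appendix B. Proof of Theorem 1

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$,
$$\|\widehat J^\theta-J^\theta\|\le\epsilon_0\quad\text{for all }\theta\in\Theta.\tag{4}$$
Condition on Phase I data satisfying (4). We verify the hypotheses of Lemma 3 in a fixed round $t$. The distributions $p_t,q_t$ and the queries $f_\theta$ are determined before the round.

**Step 1: Range.** From $|K|\le1/\gamma$ and $|D|\le2AB$ we get $|G_t|\le1+2HAB/\gamma\le3HAB/\gamma$. Thus $\eta|G_t|\le1/4$.

**Step 2: The true challenger.** Fix any $\theta'$, and condition on $\xi$, $h$ and $\tau_{h-1}$. Then $P_{\theta',\theta^\star}$ and $K_{\theta'}(\cdot,\tau_{h-1})$ are fixed. By Lemma 1(2), every residual in $Z_t(\theta^\star,\theta')$ has conditional mean zero. Hence $\mathbb E_tZ_t(\theta^\star,\theta')=0$. By the choice of $f_{\theta^\star}$ and the closure of $\mathcal Q$,
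$$\Delta_t=\widehat J^{\theta^\star}(f_{\theta^\star})-\widehat J^{q_t}(f_{\theta^\star})=\|\widehat J^{\theta^\star}-\widehat J^{q_t}\|.\tag{5}$$

**Step 3: The mean for the true simulator.** Take $\theta'=\theta^\star$, and condition on $\xi$ and $h$. The decoded inputs equal $\xi_{1:h-1}$, so $P_{\theta^\star,\theta}$, $\mu$, $K_{\theta^\star}$ and the associated $\kappa$ are fixed. Moreover, $P_{\theta^\star,\theta}$ is the true conditional law of the past under $\pi_\theta$, and the observed $\tau_{h-1}$ has law $\mu$.

Write $e_h^\theta$ for the function in Lemma 1 associated with $(\theta,f_\theta)$. It is linear in the predictive vector of its second argument. So Lemma 2 gives, for every $\bar\tau$ in the support of $\mu$,
$$\mathbb E_{\tau\sim\mu}\big[K_{\theta^\star}(\bar\tau,\tau)\,e_h^\theta(\bar\tau,\tau)\big]=\kappa(\bar\tau)\,e_h^\theta(\bar\tau,\bar\tau).$$
Averaging over $h$ cancels the factor $H$ in $Z_t$, and hence
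$$\mathbb E_tZ_t(\theta,\theta^\star)=\sum_{h=1}^H\mathbb E_\xi\,\mathbb E_{\bar\tau\sim P_{\theta^\star,\theta}}\big[\kappa(\bar\tau)\,e_h^\theta(\bar\tau,\bar\tau)\big].$$
With $\kappa$ replaced by $1$, this equals $J(f_\theta)-J^\theta(f_\theta)$ by Lemma 1(3). When $\theta\sim p_t$, the simulated past $\bar\tau$ has law $\mu$. Since $|e_h^\theta|\le2B$ and $\mathbb E_\mu[1-\kappa]\le\gamma r$, the replacement changes the $p_t$-average by at most $2\gamma HrB$. Using $J=J^{\theta^\star}$ and (4),
$$\mathbb E_t\sum_\theta p_t(\theta)G_t(\theta,\theta^\star)\le2\epsilon_0+2\gamma HrB=:\beta.$$

**Step 4: The variance for the true simulator.** Condition again on $\xi$ and $h$. Apply Jensen's inequality to the expectation over $\bar\tau$, and then the second moment bound of Lemma 1(1). This gives
$$\sum_\theta p_t(\theta)\,\mathbb E_t\big[Z_t(\theta,\theta^\star)^2\mid\xi,h\big]\le4H^2AB^2\,\mathbb E_{\bar\tau,\tau\sim\mu}\big[K_{\theta^\star}(\bar\tau,\tau)^2\big]\le4H^2rAB^2.$$
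Since $G_t^2\le2+2Z_t^2$, we may take $\sigma^2=10H^2rAB^2$.

**Step 5: Concluding the proof.** Our parameters satisfy $7\eta\sigma^2\le6\gamma HrB$ and $8\gamma HrB=\epsilon_0$, and also
$$\frac{2\log(4|\Theta|/\delta)}{\eta N}=\frac{192H^2rAB^2\log(4|\Theta|/\delta)}{\epsilon_0N}\le\epsilon_0.$$
Lemma 3 with $\delta'=\delta/2$ therefore gives $\frac1N\sum_t\Delta_t\le4\epsilon_0$. By (5) and convexity, $\|\widehat J^{\theta^\star}-\widehat J^{\bar q}\|\le4\epsilon_0$. The choice of $\widehat\theta$ implies $\|\widehat J^{\widehat\theta}-\widehat J^{\theta^\star}\|\le8\epsilon_0$. Applying (4) yields $\|\widehat J^{\widehat\theta}-J\|\le9\epsilon_0$ and $\|J^{\widehat\theta}-J\|\le10\epsilon_0=\epsilon$. The total failure probability is at most $\delta$, and the number of episodes is $n+N$. ∎

## Appendix C. Examples and Proof of Corollary 1

Every predictive vector is a mixture of the $|\mathcal S|$ vectors obtained by starting from a fixed latent state. So we may always take $r\le|\mathcal S|$. If $x_{h+1}$ determines $s_h$, then Assumption 2 holds with $B=1$: read $s_h$ from the future and output $V_h(\bar\tau,s_h;\zeta_{h+1:H})$.

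**Factored states.** Record $x_h=(z_{h-1},z_h)$, together with any observed reward. A candidate with controllable set $I$ has latent state $s_h=z_h[I]$ and input $\xi_h=(z_{h-1}[I^c],z_h[I^c])$. Its kernel may depend on this input arbitrarily. Thus $r\le S^k$ and $B=1$. The same argument applies when each candidate separates the two components by its own bijection, such as a linear change of coordinates over a finite field. A random initial state costs one extra step, whose action is ignored.

**Additive noise.** Record $x_h=(z_{h-1},a_h,z_h)$. Candidate $F$ has latent state $z_h$ and decodes $z_h-F(z_{h-1},a_h)$. Thus $r\le S$ and $B=1$.

**Revealing POMDPs.** Let $T_h(x,s'\mid s,a,\xi)=P_h(s'\mid s,a,\xi)\,O_{h,\xi}(x\mid s')$, with recoverable inputs and $\|O_{h,\xi}v\|_1\ge\alpha\|v\|_1$ for all $v\in\mathbb R^S$. For $u\in[0,1]^S$, the functional $O_{h,\xi}v\mapsto\langle u,v\rangle$ has norm at most $1/\alpha$ with respect to $\ell_1$. By Hahn–Banach, $u=O_{h,\xi}^\top w$ for some $w$ with $\|w\|_\infty\le1/\alpha$. Let $w_a$ be such a vector for the emission $O_{h+1,\zeta_{h+1}}$ and
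$$u_a(s')=\sum_xO_{h+1,\zeta_{h+1}}(x\mid s')\,V_{h+1}(\bar\tau ax,s';\zeta_{h+2:H}).$$
By (1), the function $g(\omega_h)=A\pi(a_{h+1}\mid\bar\tau)\,w_{a_{h+1}}(x_{h+1})$ satisfies Assumption 2 with $B=A/\alpha$. Block emissions have $\alpha=1$.

**Proof of Corollary 1.** Randomly round each reward to a bit with the same mean, include the bit in the observation, and let $R$ be the average of the $H$ bits. Use the factored encoding above. Let $\Theta$ range over both sets of factors and over all kernels and initial laws whose probabilities are multiples of $1/M$. Then
$$\log|\Theta|=O\big((k+j)\log d+S^{2k+j}A\log M\big).$$
Some candidate has the correct sets of factors and is within $2S^k/M$ of the truth in total variation at each step. The environment formed by this candidate and the true input law satisfies Theorem 2, which we apply with accuracy $\epsilon/(2H)$.

If the algorithm uses $N'$ episodes, its runs in the two environments can be coupled to agree except with probability $2S^k(H+1)N'/M$. Values of $R$ in the two environments differ by at most $2S^k(H+1)/M$. Since $N'$ grows only logarithmically in $M$, a polynomially large $M$ makes these quantities at most $\delta$ and $\epsilon/(4H)$ respectively. ∎

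## Appendix D. Proofs of the Lower Bounds

**Proof of Proposition 1.** We adapt the masked lock of Tian et al. (2021). States and actions are bits, and $s_0=1$. Each input is a table $\xi_h:\{0,1\}^2\to\{0,1\}$. The known kernel sets $s_h=\xi_h(s_{h-1},a_h)$ and shows $x_h=(s_{h-1},s_h)$.

For a secret $c\in\{0,1\}^H$, define the input law as follows. Draw independent uniform bits $m_1,\dots,m_{H-1}$, put $m_0=m_H=0$, and set
$$\xi_h(s,a)=m_h\oplus\big((s\oplus m_{h-1})\cdot\mathbf 1\{a=c_h\}\big).$$
By induction, $s_h=m_h\oplus\mathbf 1\{a_{1:h}=c_{1:h}\}$. So an episode reveals only independent noise and whether its actions equal $c$. For uniform $c$, an algorithm using $N$ episodes names $c$ with probability at most $(N+1)/2^H$. Estimating the values of the $2^H$ fixed action sequences under $R=s_H$ to accuracy $1/3$ would name it. ∎

**Proof of Proposition 2.** There is a single latent state. The inputs are $\xi_1=(\rho,w)\in\{0,1\}\times\{0,1\}^m$ and a bit $\xi_2$. For $i\in\{0,1\}$, model $\theta_i$ shows $x_1=(a_1,y,w)$ with $y=\rho\oplus ia_1$, and then $x_2=\xi_2$. Both models have recoverable inputs and $r=B=1$.

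For a function $F:\{0,1\}^m\to\{0,1\}$, let $(\rho,w)$ be uniform and $\xi_2=\rho\oplus F(w)$. Consider the query that plays $a_1=0$ and has $R=\mathbf 1\{x_2=y\oplus F(w)\}$. Its true value is $1$. From a recorded episode, the wrong model decodes $\rho\oplus a_1$ in place of $\rho$, so its simulated value is $1/2$.

Now draw $i$ and $F$ uniformly. The probability that some $w$ repeats in $N$ episodes is at most $N^2/2^m$. Conditional on no repetition, the bits $y$ and $x_2$ are fresh and uniform in every episode, so the data are independent of $i$. The algorithm therefore returns $\theta_i$ with average probability at most $1/2+N^2/2^m$, and some pair $(i,F)$ attains at most this average. ∎
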